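\documentclass[letterpaper,fontsize=11pt,DIV=10]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Integer}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Grp}{\mathcal{G}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\vecspan}{span}
\DeclareMathOperator{\SL}{SL}

\begin{document}

\title{Finite Polygonal Paths, Exact Coordinate Descent, and Solar Penalties}
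\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{vu} showed that dual coordinate descent for a solar penalty approaches
the penalized least squares fit by reflecting and averaging, in general
infinitely often. We show that a better choice of averaging weights makes the
process finite, and that the choice can be made before seeing the data. For
every set of base vectors there is one finite list of coordinates and
relaxation parameters in $(0,2)$ after which projected coordinate descent is
exactly optimal, for all data, all tuning parameters, and all starting points.
The same therefore holds for projected successive over-relaxation on
box-constrained quadratic programs with a given positive definite Hessian. For
the fused lasso and isotonic regression on a chain we give an explicit list of
polynomial length, an analogue of a sorting network. On any graph with $n$
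nodes, fractions with denominator at most $n$ suffice as parameters. For trend
filtering a rational list also exists, but every such list takes exponentially
many digits to write down.
\end{abstract}

\section{Introduction}

Fix a penalty matrix, and suppose that we must decide on every coordinate and
every step size of a descent algorithm before the data and the tuning
parameters are revealed.
\begin{quote}
Can finitely many steps, chosen in advance, always end at the exact solution?
\end{quote}
This paper answers the question for coordinate descent on the dual of the
generalized lasso, and more generally for the solar penalties of \citet{vu}.

\subsection{Motivation}

A solar penalty is the support function of a set
\[
  Z(B,\Lambda)=\Big\{\sum_{j=1}^m\alpha_jr_j : \alpha\in\Lambda\Big\},
\]
where $B=(r_1,\dots,r_m)$ consists of unit vectors and $\Lambda$ is a product
of closed intervals. The penalized least squares fit $U(x)$ is the minimum
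norm element of $x-Z(B,\Lambda)$. \citet{vu} proved that $U(x)$ is also least
in the majorization order of the group $\Grp(B)$ generated by the reflections
along the $r_j$. He deduced that $U$ is computationally sufficient for a large
class of penalized likelihood estimators. His proof joins any point of
$x-Z(B,\Lambda)$ to $U(x)$ by a polygonal path, each vertex being an average of
the previous vertex and one of its reflections. The path is modeled on that of
\citet{hlp}, but unlike theirs it usually has infinitely many segments.

The fused lasso with three observations shows why. Let $x=(1,0,0)$ and let the
tuning parameter be large, so that $U(x)=(\frac13,\frac13,\frac13)$.
Coordinate descent started at $x$ repeatedly replaces two adjacent entries by
their mean. All entries stay dyadic, so it never arrives. If instead we
transfer two thirds of the first difference and then half of the second, we
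get
\[
  (1,0,0)\to(\tfrac13,\tfrac23,0)\to(\tfrac13,\tfrac13,\tfrac13).
\]
These weights were fitted to the example. For other data, a transfer may be
cut short by the dual constraints, and the right weights depend on which
entries end up fused. Nevertheless, take the transfers across edges $1,2,1,2$
with fractions $\frac12,\frac12,\frac23,\frac12$, and perform this list twice.
We will see that these eight transfers solve \emph{every} fused lasso and
isotonic regression problem on a chain of three points, from every feasible
start.

\subsection{What this paper shows}

Call a list of coordinates and relaxation parameters an \emph{exact schedule}
for $B$ if it ends at $U(x)$ for every $x$, every $\Lambda$, and every feasible
start. Informally, our results are the following.
\begin{enumerate}
\item Every $B$ has an exact schedule (Theorem~\ref{thm:main}). The base
vectors may be linearly dependent, the group may be infinite, and no
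nondegeneracy is assumed of the data.
\item For a chain of $n$ points there is an explicit exact schedule of length
$O(n^5)$ (Theorem~\ref{thm:chain}). Order $n^2$ moves are necessary.
\item On a connected graph with $n$ nodes, the smallest possible common
denominator of the parameters has $\Theta(n)$ digits
(Corollary~\ref{cor:graph}). For trend filtering it has $e^{\Omega(n)}$ digits
(Theorem~\ref{thm:trend}).
\end{enumerate}

The iteration we study is projected successive over-relaxation \citep{cryer}.
The usual guarantee for coordinate descent on such problems is linear
convergence \citep{luotseng}. Finite termination is known in two other kinds
of setting. Without constraints, fixed step sizes can be exact: examples are
Richardson's iteration with the reciprocals of the eigenvalues as steps
\citep[see][]{young}, and pairwise averaging on graphs \citep{ko,shi,angel}.
For systems of inequalities, over-relaxed projections can reach a feasible
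point in finitely many steps \citep{motzkin,kolobov}, but the number of steps
depends on the data and the point need not be the nearest one. We know of no
earlier result giving exact constrained minimization by a schedule that depends
on the matrix alone.

Section~\ref{sec:prelim} defines schedules and treats the unconstrained case.
Section~\ref{sec:existence} proves the existence theorem, and
Section~\ref{sec:strings} constructs the schedule for chains.
Section~\ref{sec:consequences} goes through the lasso, the fused lasso on
graphs, and trend filtering. Section~\ref{sec:discussion} lists what remains
open. Supporting proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Moves and schedules}

Let $\X$ be a Euclidean space. A \emph{base} is a tuple $B=(r_1,\dots,r_m)$ of
unit vectors in $\X$, which we also view as a matrix. Let $x\in\X$, and let
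$\Lambda=I_1\times\dots\times I_m$ be a product of nonempty closed intervals,
possibly unbounded. A \emph{state} is a point $\alpha\in\Lambda$. Its fitted
value and objective value are
\[
  y(\alpha)=x-B\alpha,\qquad f(\alpha)=\norm{y(\alpha)}^2 .
\]
Since $B\Lambda$ is a polyhedron, $f$ attains its minimum $f_*$ on $\Lambda$,
and all minimizers have the same fitted value $U(x)$. Write $\clip_I(t)$ for
the point of the interval $I$ nearest to $t$.

\begin{definition}
For $1\le j\le m$ and $0<\omega<2$, the \emph{move} $(j,\omega)$ is the update
\[
  \alpha_j\leftarrow\clip_{I_j}\big(\alpha_j+\omega\ip{r_j}{y(\alpha)}\big).
\]
It is \emph{truncated} if the argument of $\clip_{I_j}$ lies outside $I_j$. A
\emph{schedule} is a finite sequence of moves. It is \emph{exact} for $B$ if,
for every $x$, every $\Lambda$, and every initial state, its final state
minimizes $f$ on $\Lambda$.
\end{definition}

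Ordinary coordinate descent has $\omega=1$. We concatenate schedules by
juxtaposition and execute them from left to right.

Let $g=\ip{r_j}{y}$. The move $(j,\omega)$ adds $\tau g$ to $\alpha_j$ for
some $\tau\in[0,\omega]$. With $S_ry=y-2\ip{r}{y}r$, the new fitted value
satisfies
\begin{equation}
\label{eq:reflect}
  y'=\Big(1-\frac\tau2\Big)y+\frac\tau2S_{r_j}y,
  \qquad
  \norm{y'}^2=\norm{y}^2-\tau(2-\tau)g^2 .
\end{equation}
So every schedule traces a path of the kind used by \citet{vu}: it stays in
$x-Z(B,\Lambda)$ and decreases in the $\Grp(B)$-majorization order. Every move
that changes the state strictly lowers $f$.

We say that coordinate $j$ is \emph{settled} if
\begin{equation}
\label{eq:kkt}
  \ip{r_j}{y}>0\implies\alpha_j=\sup I_j,
  \qquad
  \ip{r_j}{y}<0\implies\alpha_j=\inf I_j .
\end{equation}
A move at $j$ leaves the state unchanged if and only if $j$ is settled. By
convexity, a state minimizes $f$ over a set of coordinates, with the others
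held fixed, if and only if all coordinates in that set are settled.

\subsection{Annihilators}

An untruncated move acts on the fitted value by the linear map
$\mathrm{Id}-\omega r_jr_j^T$.

\begin{definition}
An \emph{annihilator} for $B$ is a schedule for which the composition of these
linear maps is the orthogonal projection onto $(\vecspan B)^\perp$.
\end{definition}

Thus an annihilator solves the problem with $\Lambda=\Real^m$.

\begin{lemma}
\label{lem:annihilator}
Every base has an annihilator. If $\X=\Real^n$ and each $r_j$ is a multiple of
a rational vector, then its parameters can be taken rational.
\end{lemma}

The proof is in Appendix~\ref{sec:proofs}. It uses the fact that a move with
$\omega$ close to $2$ is almost a reflection, so it changes $\alpha$ while
nearly preserving $\norm y$.

\section{Existence of a finite polygonal path}
\label{sec:existence}

Constraints interfere with an annihilator by truncating its moves at times
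that depend on the data. Our main theorem says that this can always be
repaired with the parameters already at hand.

\begin{theorem}
\label{thm:main}
Every base $B=(r_1,\dots,r_m)$ has an exact schedule. More precisely, choose an
annihilator for each nonempty subfamily of $B$, and let $L$ be the largest of
their lengths. There is an exact schedule of length at most $2^{O(m^2)}L^{3m}$
in which every parameter equals $1$ or occurs in one of the chosen
annihilators.
\end{theorem}

The proof is by induction on $m$. Suppose that for each $j$ we have an exact
schedule $W_j$ for the base with $r_j$ deleted. Since $\alpha_jr_j$ can be
absorbed into $x$, the schedule $W_j$ minimizes $f$ with $\alpha_j$ held fixed.

A truncated move at $j$ lands on a facet of $\Lambda$, and running $W_j$ at
that moment minimizes $f$ over the facet. This suggests a measure of progress.
For a finite endpoint $\eta$ of $I_j$, let
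\[
  \gamma(j,\eta)=\min\{f(\alpha):\alpha\in\Lambda,\ \alpha_j=\eta\}.
\]
The \emph{critical values} are these numbers together with $f_*$. There are at
most $2m+1$ of them.

The difficulty is that a schedule cannot see when a truncation happens. It can
try every possibility in turn, but a wrong attempt changes the state, and with
it the right attempt. We will show that the right attempt can change only a
bounded number of times.

Let $A=((j_1,\omega_1),\dots,(j_\ell,\omega_\ell))$ be the annihilator chosen
for $B$, and let $A_{\le s}$ consist of its first $s$ moves. The attempts are
the schedules in
\[
  \Fam=\{W_1,\dots,W_m\}\cup\{A_{\le s}W_{j_s}:1\le s\le\ell\}\cup\{A\}.
\]
Let $C_k$ be the concatenation, in any order, of the schedules $wW_k$ for
$w\in\Fam$. Put $N=3^{m-1}+2\ell$ and
\begin{equation}
\label{eq:V}
  V=(1,1)\cdots(m,1)\;A\;(W_1C_1^N)\cdots(W_mC_m^N),
\end{equation}
where a power denotes repetition. Note that $V$ does not depend on $x$ or
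$\Lambda$.

\begin{lemma}
\label{lem:progress}
Let $\alpha^0$ be a state with $f(\alpha^0)>f_*$, and let $\gamma$ be the
largest critical value strictly below $f(\alpha^0)$. Then $V$ takes $\alpha^0$
to a state with $f\le\gamma$.
\end{lemma}

\begin{proof}
Suppose not. Then $f>\gamma$ throughout the run of $V$. Call a state
\emph{low} if $f<f(\alpha^0)$ there. Moves take low states to low states. Some
coordinate of $\alpha^0$ is not settled, so the state is low after the first
$m$ moves of $V$. Call an index $j$ \emph{live} if $\gamma(j,\eta)\le\gamma$
for some finite endpoint $\eta$ of $I_j$. The definition of $\gamma$ gives the
following.
\begin{itemize}
\item[($*$)] If a low state has $\alpha_j$ at an endpoint of $I_j$, then $j$ is
live, and $W_j$ takes that state to one with $f\le\gamma$.
\end{itemize}
In particular, from a low state, only moves at live indices can be truncated.
If there is no live index, then the first copy of $A$ in \eqref{eq:V} runs
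without truncation. It makes $y$ orthogonal to every $r_j$, so
$f=f_*\le\gamma$, a contradiction.

So there is a live index. Choose a live $k$, and if possible choose it so that
$r_k$ lies in the span of the other base vectors. For $t\in I_k$ let
\[
  F(t)=\min\{f(\alpha):\alpha\in\Lambda,\ \alpha_k=t\}.
\]
Call a state \emph{reduced} if $f(\alpha)=F(\alpha_k)$, or equivalently if
every $j\ne k$ is settled. All reduced states with $\alpha_k=t$ have the same
fitted value, which we denote by $y_t$.

\medskip\noindent\emph{Claim.} $I_k$ can be partitioned into at most $N$
intervals so that, for each interval, a single $w\in\Fam$ takes every low
reduced state with $\alpha_k$ in that interval to a state with $f\le\gamma$.

\medskip
For $\sigma\in\{-,0,+\}^{m-1}$, let $K_\sigma$ be the set of $t\in I_k$ at
which $(\ip{r_j}{y_t})_{j\ne k}$ has sign pattern $\sigma$. By \eqref{eq:kkt},
a convex combination of two reduced states with pattern $\sigma$ is a reduced
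state with pattern $\sigma$. Hence $K_\sigma$ is an interval, and
$t\mapsto y_t$ is affine on it. If $\sigma_j\neq0$ for some $j$, then every
reduced state with pattern $\sigma$ has $\alpha_j$ at an endpoint, and $w=W_j$
works by ($*$).

It remains to treat $K_0$. If $r_k$ lies in the span of the other base vectors,
then for $t\in K_0$ the vector $y_t$ is orthogonal to all of $B$. The state is
already optimal and any $w$ works.

Otherwise, by the choice of $k$, no live $r_j$ lies in the span of the other
base vectors. So for each live $j$ there is a vector $v_j$ with
$\ip{v_j}{r_i}=\delta_{ij}$, and then $\alpha_j=\ip{v_j}{x-y(\alpha)}$ in every
state. Let $\Phi_i$ be the composition of the linear maps of the first $i$
moves of $A$, and define
\[
  E_s=\{t\in K_0:\ip{v_j}{x-\Phi_iy_t}\in I_j
  \text{ for all live $j$ and all }1\le i\le s\}.
\]
Because $y_t$ is affine on $K_0$, the sets
$K_0=E_0\supseteq E_1\supseteq\dots\supseteq E_\ell$ are intervals. Run $A$
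from a low reduced state with $\alpha_k=t\in K_0$. Only moves at live indices
can be truncated, so by induction on $s$, the first $s$ moves are all
untruncated if and only if $t\in E_s$. On $E_\ell$ we can therefore take
$w=A$. On $E_{s-1}\setminus E_s$, which is a union of at most two intervals,
move $s$ is truncated, and $w=A_{\le s}W_{j_s}$ works by ($*$). We have used at
most $(3^{m-1}-1)+(2\ell+1)=N$ intervals, which proves the claim.

\medskip
Now consider the part $W_kC_k^N$ of $V$. Place a checkpoint after the initial
$W_k$ and after each block $wW_k$. At checkpoints the state is low and reduced,
and the values $F(\alpha_k)$ are nonincreasing and exceed $\gamma$. The function
$F$ is convex, and since $k$ is live, $F\le\gamma$ at an endpoint of $I_k$. It
follows that $F$ is strictly monotone on $\{t\in I_k:F(t)>\gamma\}$. So the
values of $\alpha_k$ at the checkpoints form a monotone sequence, and they pass
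from one interval of the partition to another at most $N-1$ times.

Hence in one of the $N$ copies of $C_k$, every attempt starts with $\alpha_k$
in the same interval. One of these attempts is the schedule given by the claim,
and it achieves $f\le\gamma$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The empty schedule is exact for the empty base. Given $W_1,\dots,W_m$,
Lemma~\ref{lem:progress} shows that a run of $V$ from a nonoptimal state
reduces the number of critical values strictly below $f$. Optimal states are
fixed by all moves. So $V^{2m+1}$ is exact, and by induction it uses only the
stated parameters. If each $W_j$ has length at most $T$, its length $T'$ is at
most
\[
  (2m+1)\big[m+L+mT+mN(m+L+1)(L+2T)\big].
\]
As $N\le3^mL$, we get $T'+1\le Cm^33^mL^3(T+1)$ for an absolute constant $C$.
Iterating this gives the bound.
\end{proof}

\begin{corollary}
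For every positive definite matrix $Q$ there is a finite sequence of pairs
$(j,\omega)$ with $0<\omega<2$ such that the updates
\[
  \alpha_j\leftarrow
  \clip_{I_j}\big(\alpha_j+\omega\,(b-Q\alpha)_j/Q_{jj}\big)
\]
end at the minimizer of $\frac12\alpha^TQ\alpha-b^T\alpha$ on $\Lambda$, for
every $b$, every box $\Lambda$, and every feasible start.
\end{corollary}

\begin{proof}
The updates commute with rescaling the coordinates, so we may assume
$Q_{jj}=1$. Write $Q=B^TB$ with $B$ invertible, and $b=B^Tx$.
\end{proof}

\section{Sweeps and taut strings}
\label{sec:strings}

The recursion above produces very long schedules. We now give a polynomial one
for the chain base
\[
  r_j=(e_{j+1}-e_j)/\sqrt2,\qquad j=1,\dots,n-1 .
\]
Varying $\Lambda$ gives the fused lasso with arbitrary edge weights, isotonic
regression, nearly-isotonic regression, and mixtures of these.

\subsection{The string representation}

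We use the taut string description of the problem \citep{mammen,davies}. Put
$z_0=0$ and $z_j=y_1+\dots+y_j$. Then $z_n$ does not depend on the state, and
$z_j=x_1+\dots+x_j+\alpha_j/\sqrt2$ for $0<j<n$. So the constraints take the
form $l_j\le z_j\le u_j$, where the bounds may be infinite. With
$\Delta_j=z_{j-1}-2z_j+z_{j+1}$, the move $(j,2p)$ becomes
\begin{equation}
\label{eq:stringmove}
  z_j\leftarrow\clip_{[l_j,u_j]}(z_j+p\Delta_j).
\end{equation}
Moves commute with subtracting one affine function from $z$, $l$, and $u$. They
also commute with the symmetry $(z,l,u)\mapsto(-z,-u,-l)$.

Below, $[a,b]$ and $(a,b)$ denote intervals of integers. A point $j$ \emph{can
rise} if $\Delta_j>0$ and $z_j<u_j$. It \emph{can fall} if $\Delta_j<0$ and
$z_j>l_j$. It is settled exactly when it can do neither. The string is
\emph{taut} on $[a,b]$ if every point of $(a,b)$ is settled, and \emph{concave}
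on $[a,b]$ if $\Delta_j\le0$ on $(a,b)$. Our goal is to make it taut on
$[0,n]$.

\subsection{An explicit schedule}

For $0\le a\le b-2$ and $b\le n$, define the \emph{sweep}
\[
  R(a,b)=(a+1,2p_{a+1})\cdots(b-1,2p_{b-1}),
  \qquad p_j=\frac{b-j}{b-j+1},
\]
and then
\[
  P(a,b)=\prod_{d=a+2}^{b}\big[R(d-2,d)\,R(d-3,d)\cdots R(a,d)\big],
  \qquad
  D(a,b)=R(a,b)\,P(a,b).
\]
Products are concatenations in increasing order of the index, and we call their
factors \emph{stages}. All three schedules move only points of $(a,b)$.

\begin{theorem}
\label{thm:chain}
The schedule
\[
  \prod_{b=2}^{n}\big[D(b-2,b)\,D(b-3,b)\cdots D(0,b)\big]
\]
is exact for the chain base. Its length is $\binom{n+3}{5}+\binom{n+1}{3}$.
Every exact schedule for this base has length at least
$\frac12\lfloor n^2/4\rfloor$.
\end{theorem}

For $n=3$, deleting the immediate repetitions of $(1,1)$ and $(2,1)$ leaves the
eight transfers of the introduction.

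The weights $p_j$ are chosen to draw chords. Suppose that $z$ is affine on
$[a+1,b]$, and that the chord from $(a,z_a)$ to $(b,z_b)$ respects the bounds.
Subtract an affine function so that $z=0$ on $[a+1,b]$. By
\eqref{eq:stringmove}, the sweep then sets $z_j=p_jz_{j-1}$ for
$j=a+1,\dots,b-1$ in turn. This gives $z_j=z_a(b-j)/(b-a)$, which is the chord.

The first lemma says that $P$ carries out the pool adjacent violators algorithm
\citep[see][]{barlow} without looking at the data.

\begin{lemma}
\label{lem:pool}
Let $\hat z$ be the least concave majorant of $z$ on $[a,b]$. Suppose that no
point of $(a,b)$ can fall and that $\hat z\le u$ on $(a,b)$. Then $P(a,b)$
replaces $z$ by $\hat z$ on $[a,b]$, and the result is taut on $[a,b]$.
\end{lemma}

\begin{proof}
We show that two properties hold after every sweep: no point of $(a,b)$ can
fall, and on $[a,b]$ the string lies between the initial string and $\hat z$.
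We also show that stage $d$ makes the string concave on $[a,d]$.

At the start of stage $d$ the string is concave on $[a,d-1]$. Once it is
concave on $[a,d]$ it is taut there, and the remaining sweeps of the stage do
nothing. Until then, we claim that just before $R(c,d)$ it is concave on
$[a,c+1]$ and affine on $[c+1,d]$. This is true for $c=d-2$.

If it is true for $c$ and the string is not concave on $[a,d]$, then
$\Delta_{c+1}>0$. So the chord over $[c,d]$ lies above the string. It lies
below $\hat z$, because its endpoints do and $\hat z$ is concave. It therefore
respects the bounds, and $R(c,d)$ draws it. This makes $\Delta_j=0$ on $(c,d)$
and decreases no other $\Delta_j$, so both properties persist. The string is
now concave on $[a,c]$ and affine on $[c,d]$. If $c>a$ this is the claim for
$c-1$, and if $c=a$ the string is concave on $[a,d]$.

After stage $b$ the string is a concave majorant of the initial string and is
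at most $\hat z$, so it equals $\hat z$. No point of $(a,b)$ can rise or fall.
\end{proof}

Pooling only raises the string. To lower a string onto obstacles in unknown
positions, we first push it too far down and then pool.

\begin{lemma}
\label{lem:lower}
Suppose that $z$ is concave on $[a,b]$ and taut on $[a+1,b]$. Then $D(a,b)$
produces a string that is concave and taut on $[a,b]$ and nowhere above $z$.
\end{lemma}

\begin{proof}
Let $z'$ be the string after $R(a,b)$. It suffices to show that $z'\le z$ and
that no point of $(a,b)$ can fall in $z'$. Indeed, the least concave majorant
of $z'$ on $[a,b]$ is then at most $z$, and Lemma~\ref{lem:pool} applies.

Let $c$ be the first point of $(a,b)$ with $z_c=l_c$, or $c=b$ if there is
none. If $c=a+1$, then $z$ is taut on $[a,b]$ and nothing moves. Assume
$c>a+1$. The points of $(a+1,c)$ are settled and lie strictly above their lower
bounds, so concavity forces $\Delta_j=0$ there. Subtract an affine function so
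that $z=0$ on $[a+1,c]$. Then $z_a=\Delta_{a+1}\le0$, and
\eqref{eq:stringmove} gives successively
\begin{equation}
\label{eq:lowered}
  z'_j=\max\{l_j,\;p_jz'_{j-1}\}\le0,\qquad a<j<c .
\end{equation}
If $c<b$, then when the sweep reaches $c$ we still have $\Delta_c\le0$ and
$z_c=l_c$. So $c$ is settled, and the points of $(c,b)$ remain settled too.
Thus $z'\le z$, and only the points of $(a,c)$ remain to be checked.

Let $j\in(a,c)$ satisfy $z'_j>l_j$, and put $p_b=0$. By \eqref{eq:lowered},
$z'_{j-1}=z'_j/p_j$ and $z'_{j+1}\ge p_{j+1}z'_j$. The latter also holds when
$j+1=c$, since $z'_c=0$. As $1/p_j+p_{j+1}=2$, we obtain
$z'_{j-1}-2z'_j+z'_{j+1}\ge0$. So $j$ cannot fall.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
We show that stage $b$ turns a string that is taut on $[0,b-1]$ into one that
is taut on $[0,b]$. By symmetry we may assume that $\Delta_{b-1}\le0$ at the
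start of the stage. Once the string is taut on $[0,b]$, the rest of the stage
does nothing. Until then, we claim that just before $D(a,b)$ it is
\[
  \text{taut on }[0,a+1],\quad\text{taut on }[a+1,b],\quad
  \text{and concave on }[a,b].
\]
This is true for $a=b-2$. If it is true for $a$, then by Lemma~\ref{lem:lower}
the string is concave and taut on $[a,b]$ after $D(a,b)$. If $a=0$ we are done.
Otherwise it is still taut on $[0,a]$. The point $a$ could not rise before, and
$z_{a+1}$ has not increased, so it still cannot rise. If it cannot fall either,
the string is taut on $[0,b]$. If it can fall, then $\Delta_a<0$, and the claim
holds for $a-1$. This proves exactness.

The moves in the leading sweeps of the blocks $D(a,b)$ correspond to triples
$0\le a<j<b\le n$. The other moves correspond to tuples
$0\le a\le c<j<d\le b\le n$. There are $\binom{n+1}3$ and $\binom{n+3}5$ of
these, respectively.

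For the lower bound take $\Lambda=\Real^{n-1}$ and $\alpha=0$, and let $x$
consist of $k=\lfloor n/2\rfloor$ ones followed by zeros. By
\eqref{eq:reflect} the entries of $y$ stay in $[0,1]$, so each move changes one
$z_j$ by at most $1$. The initial string $\min(j,k)$ and the final string
$jk/n$ are at $\ell_1$ distance $k(n-k)/2$.
\end{proof}

\section{Consequences}
\label{sec:consequences}

We now ask which parameters are needed for the standard solar penalties. For a
schedule with rational parameters, $q$ denotes their least common denominator.
Writing the parameters as fractions takes at least $\log_2q$ binary digits.

\subsection{Lasso and nonnegative regression}

These penalties have base $(e_1,\dots,e_n)$, and one pass of ordinary
coordinate descent is exact. Up to repeated directions, orthogonal bases are
the only ones that can do without over-relaxation.

\begin{proposition}
\label{pro:over}
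A base has an exact schedule with all parameters at most $1$ if and only if any
two of its vectors are parallel or orthogonal.
\end{proposition}

The proof is in Appendix~\ref{sec:proofs}.

\subsection{Fused lasso and isotonic regression}

On a chain, Theorem~\ref{thm:chain} gives a fixed network of clipped transfers
between neighbors that computes $U(x)$. For isotonic regression from the
natural start, a part of it is enough. There $\Lambda=(-\infty,0]^{n-1}$, and
$\alpha=0$ puts the string on its upper bounds, so no point can rise. By the
mirror image of Lemma~\ref{lem:pool}, the $\binom{n+1}3$ moves of $P(0,n)$
produce the greatest convex minorant, and hence the isotonic fit.

\paragraph{Comparison with existing results}
The finite paths of \citet{hlp} and \citet{eaton} are chosen with both
endpoints known. They may use any reflection in the group, and they are not
required to stay in a feasible set. The closest data-independent construction
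is the perfect shuffle by lazy adjacent swaps of \citet{angel}. Our sweeps are
theirs, read in the opposite direction, and each stage of $P$ is one of their
shuffles. This covers the case $\Lambda=\Real^{n-1}$. What is new in
Theorem~\ref{thm:chain} is that the sweeps can be arranged to survive
arbitrary clipping.

\paragraph{Graph-guided versions}
The base of a graph has one vector $(e_j-e_i)/\sqrt2$ for each edge.
\citet{shi} used a divisibility argument to show that equal-weight pairwise
averaging can reach the mean in finite time only when $n$ is a power of two.
With unequal weights it can be done on any tree \citep{ko}.
Theorem~\ref{thm:main} carries this over to total variation denoising and
isotonic regression.

\begin{corollary}
\label{cor:graph}
The base of a graph with $n$ nodes and $m$ edges has an exact schedule of
length $2^{O(m^2)}$ with parameters in $\{2a/b:1\le a<b\le n\}$. If the graph
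is connected, then every odd prime $p\le n$ divides $q$ for every rational
exact schedule. So in that case the least possible value of $\log q$ is
$\Theta(n)$.
\end{corollary}

The proof is in Appendix~\ref{sec:proofs}.

\subsection{Trend filtering}

Let $d_j=e_j-2e_{j+1}+e_{j+2}$ and $r_j=d_j/\sqrt6$ for $j=1,\dots,n-2$. The
intervals $I_j=[-\lambda,\lambda]$ give trend filtering \citep{kim}, and
$I_j=(-\infty,0]$ gives convex regression. This is the example in which
\citet{vu} found the reflection group to be infinite. By
Lemma~\ref{lem:annihilator} and Theorem~\ref{thm:main}, it still has a rational
exact schedule. But the schedule cannot be written down concisely, even for one
value of the tuning parameter.

\begin{theorem}
\label{thm:trend}
There are absolute constants $\delta>0$ and $n_0$ with the following property.
Let $n\ge n_0$. Fix intervals $I_j\ne\Real$ with nonempty interior, and fix an
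initial state. If a rational schedule for the trend filtering base ends at
$U(x)$ for every $x\in\Real^n$, then
\[
  \log q\ge e^{\delta n}.
\]
\end{theorem}

The reason is that $q$ must be divisible by exponentially many primes. For
integer knots $1=t_0<\dots<t_k=n$, let $H$ be the $n\times(k+1)$ matrix whose
columns are the hat functions. Thus column $i$ is affine between consecutive
knots, equals $1$ at $t_i$, and vanishes at the other knots. The following two
lemmas are proved in Appendix~\ref{sec:proofs}.

\begin{lemma}
\label{lem:ring}
Under the hypotheses of Theorem~\ref{thm:trend},
$1/\det(H^TH)\in\Integer[1/(6q)]$ for every choice of knots.
\end{lemma}

\begin{lemma}
\label{lem:transfer}
Suppose that the gaps $h_i=t_i-t_{i-1}$ lie in $\{2,3\}$ for $i\le s$ and equal
$1$ for $i>s$. Then
\[
  \det(H^TH)=b_{h_1}\cdots b_{h_s}\,
  \begin{pmatrix}1&\frac12\end{pmatrix}
  M_{h_s}\cdots M_{h_1}
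  \begin{pmatrix}\frac12\\[2pt]1\end{pmatrix},
\]
where $b_2=1/4$, $b_3=4/9$, and
\[
  M_2=\begin{pmatrix}3&2\\4&3\end{pmatrix},\qquad
  M_3=\begin{pmatrix}19/8&33/16\\9/4&19/8\end{pmatrix}.
\]
\end{lemma}

Both matrices lie in $\SL_2(\Integer[1/2])$. To control their products modulo a
prime we use the following published result. Its first assertion is a case of
strong approximation \citep{mvw}. Its second is a case of
\citet[Theorem~1]{sgv}, which extends work of \citet{bg}.

\begin{theorem}
\label{thm:expansion}
Let $\Sigma\subset\SL_2(\Integer[1/2])$ be finite and closed under inverses,
and suppose that it generates a Zariski dense subgroup of $\SL_2$. There are
$\varepsilon>0$ and $p_0$ such that, for each prime $p\ge p_0$, the reduction
of $\Sigma$ generates $\SL_2(\mathbb F_p)$, and
\[
  \sum_{M\in\Sigma}|ME\setminus E|\ge\varepsilon|E|
\]
for every $E\subset\SL_2(\mathbb F_p)$ containing at most half of the group.
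\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:trend}]
Each of $M_2$ and $M_3$ has two distinct positive eigenvalues. Their
eigenvectors are $(\pm\sqrt{1/2},1)^T$ and $(\pm\sqrt{11/12},1)^T$,
respectively. So no positive power of $M_2$ shares an eigenvector with a
positive power of $M_3$. The identity component of the Zariski closure of
$\langle M_2,M_3\rangle$ contains positive powers of both. A proper connected
algebraic subgroup of $\SL_2(\mathbb C)$ is solvable and has a common
eigenvector. Hence the group is Zariski dense, and Theorem~\ref{thm:expansion}
applies to $\Sigma=\{M_2^{\pm1},M_3^{\pm1}\}$. We may assume $p_0\ge5$.

Fix a prime $p\ge p_0$. Let $E_t\subseteq\SL_2(\mathbb F_p)$ be the set of
products of at most $t$ factors from $\{M_2,M_3\}$, with no inverses. Since
$|M^{-1}E\setminus E|=|ME\setminus E|$, we have
$|E_{t+1}|\ge(1+\varepsilon/4)|E_t|$ until $E_t$ contains more than half of the
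group. At that point $E_tE_t$ is the whole group. So every element is a product
of at most $C\log p$ factors, for an absolute constant $C$. In particular there
are $s\le C\log p$ and $h_1,\dots,h_s\in\{2,3\}$ with
\[
  M_{h_s}\cdots M_{h_1}\equiv\begin{pmatrix}1&-1\\0&1\end{pmatrix}\pmod p .
\]

If $3C\log p\le n-1$, we can place knots with these gaps, followed by gaps of
length $1$. By Lemma~\ref{lem:transfer}, $\det(H^TH)$ is then an element of
$\Integer[1/6]$ that vanishes modulo $p$. It is nonzero because the hat
functions are linearly independent. By Lemma~\ref{lem:ring}, $p$ divides $q$.

Thus $q$ is divisible by every prime between $p_0$ and $Y=e^{(n-1)/(3C)}$. By
Chebyshev's estimate, $\log q\ge Y/2$ for large $n$.
\end{proof}

\begin{remark}
The proof uses only that the output is piecewise affine in $x$, with linear
parts over $\Integer[1/(6q)]$. So the same bound holds for the common
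denominator of the weights of any ReLU network with rational weights that
computes trend filtering or convex regression exactly, whatever its
architecture. \citet{averkov} used divisibility in a different way, to bound
the depth of rational networks that compute a maximum.
\end{remark}

\section{Discussion}
\label{sec:discussion}

The polygonal path to the group minimal element can always be made finite, and
its directions and relaxation parameters can be fixed in advance. This is a
statement about what coordinate descent can do in principle. The schedules are
not competitive with algorithms that branch on the data, which solve the chain
problem in linear time \citep{johnson}. Three questions remain open.

\paragraph{The shortest schedule for a chain}
Theorem~\ref{thm:chain} places the optimal length between orders $n^2$ and
$n^5$. Without constraints, the shortest perfect shuffles correspond to reduced
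words for the longest permutation \citep{angel}. Do the shortest exact
schedules have a comparable description?

\paragraph{Polynomial length for finite reflection groups}
Corollary~\ref{cor:graph} shows that the arithmetic obstruction for trend
filtering is absent on graphs. Our bound on the length is nevertheless
exponential, even for trees. The proof for chains enumerates all possible fused
blocks, and a tree can have exponentially many.

\paragraph{Real parameters}
Theorem~\ref{thm:trend} bounds the number of digits and not the number of
moves. It leaves open whether trend filtering has an exact schedule of
polynomial length whose parameters are irrational or have very large
denominators.

\appendix
\section{Additional proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:annihilator}}
\begin{proof}
All moves here are untruncated. They fix $(\vecspan B)^\perp$ pointwise and
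preserve $\vecspan B$. It is enough to send any one given $v\in\vecspan B$ to
zero. Indeed, we can then take a basis of $\vecspan B$, send its first vector
to zero, then the current image of its second vector, and so on.

Write $v=\sum_{j\in J}a_js_j$ with $s_j=\pm r_j$ and $a_j>0$. By induction on
$|J|$, it suffices to make one coefficient vanish when $v\ne0$. Let $\rho$ and
$\kappa$ be the initial values of $\norm v$ and $\sum_ja_j$. Fix a rational
$\omega\in[1,2)$ with $(2-\omega)\kappa\le\rho/2$.

At each step choose $j\in J$ to maximize $g=\ip{s_j}{v}$. Since
$\norm v^2=\sum_ia_i\ip{s_i}{v}$, we have $g\ge\norm v^2/\kappa$. If
$\omega g\ge a_j$, the move $(j,a_j/g)$ makes $a_j$ vanish, and we stop.
Otherwise apply $(j,\omega)$. This lowers $a_j$ by $\omega g$, and it lowers
$\norm v^2$ by
\[
  (2-\omega)g\cdot\omega g\le(2-\omega)\rho\cdot\omega g .
\]
The amounts $\omega g$ add up to at most $\kappa$, so $\norm v^2$ stays at
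least $\rho^2/2$ until we stop. Each step therefore lowers $\sum_ja_j$ by at
least $\rho^2/(2\kappa)$, and the process stops.

If $r_j=d_j/\norm{d_j}$ with $d_j$ rational, choose the basis among the $d_j$.
Then $a_js_j=\beta_jd_j$ with $\beta_j$ rational at every step, and
$a_j/g=\beta_j\norm{d_j}^2/\ip{d_j}{v}$ is rational.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:over}}
\begin{proof}
If any two vectors are parallel or orthogonal, the problem splits into problems
on orthogonal lines. On a line, a move with $\omega=1$ settles its coordinate
and never reverses the sign of $y$, and once $y=0$ nothing moves. So settled
coordinates stay settled, and one pass is exact.

Otherwise, after relabeling and changing a sign, $\ip{r_1}{r_2}=-c$ with
$0<c<1$. Take $x=0$, $I_1=I_2=\Real$, and $I_j=\{0\}$ for $j>2$. The unique
minimizer is $\alpha=0$. The move $(1,\omega)$ replaces $\alpha_1$ by
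$(1-\omega)\alpha_1+\omega c\alpha_2$, and similarly for $(2,\omega)$. If
$\omega\le1$, these moves keep $\alpha_1$ and $\alpha_2$ positive.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:graph}}
\begin{proof}
An untruncated move with parameter $2a/b$ transfers the fraction $a/b$ of the
difference across its edge. We average a component by growing a spanning tree
one leaf at a time. Suppose that $y$ is constant on a tree with $i-1$ nodes,
and attach a leaf. After subtracting the constant, regard the value at the leaf
as $i$ equal shares. Root the enlarged tree at this leaf and process its edges
away from the root. A node that holds $b$ shares passes $a$ of them to an empty
child, where $a$ is the size of the child's subtree. It keeps at least its own
share, so $a<b\le i$, and the transfer is a move with parameter $2a/b$. After
$i-1$ moves, $y$ is constant on the enlarged tree.

Doing this in every component gives each subgraph an annihilator of length at
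most $m(m+1)/2$. Theorem~\ref{thm:main} now gives the first statement, with $q$
dividing $\operatorname{lcm}(1,\dots,n)$.

For the second, choose a subtree with $p$ nodes. Put $I_j=\Real$ on its edges
and $I_j=\{0\}$ elsewhere, and start from $\alpha=0$. An exact schedule then
writes the matrix that averages over the subtree as a product of matrices over
$\Integer[1/(2q)]$. That matrix has an entry $1/p$, so $p$ divides $q$. The
last statement follows from Chebyshev's estimates.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ring}}
\begin{proof}
Put $\beta_j=\alpha_j/\sqrt6$, so that $y=x-\sum_j\beta_jd_j$. A move replaces
$\beta_j$ either by $\beta_j+\omega\ip{d_j}{y}/6$ or by one of at most two
constants. So at each $x$ the final fitted value agrees with one of finitely
many affine maps, whose linear parts have entries in $\Integer[1/(6q)]$.

Let $J=\{j:j+1\text{ is not a knot}\}$. The column space of $H$ is
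$\{\theta:\ip{d_j}{\theta}=0\text{ for }j\in J\}$. Let $\Pi$ be the orthogonal
projection onto it. For each $j\notin J$ choose a finite endpoint $\eta_j$ of
$I_j$. Consider the points $x=\theta+B\alpha$ such that
\begin{itemize}
\item $\alpha_j$ is interior to $I_j$ for $j\in J$, and $\alpha_j=\eta_j$ for
$j\notin J$;
\item $\theta$ is in the column space of $H$, and for $j\notin J$ the number
$\ip{d_j}{\theta}$ is positive if $\eta_j$ is an upper endpoint and negative if
it is a lower endpoint.
\end{itemize}
These points form a nonempty open set, because the $d_j$ are linearly
independent and those with $j\in J$ span the kernel of $\Pi$. On this set
\eqref{eq:kkt} gives $U(x)=\theta=\Pi(x-\sum_{j\notin J}\eta_jr_j)$. Finitely
many proper affine subspaces cannot cover an open set, so $\Pi$ is the linear
part of one of our affine maps.

Finally, $\Pi=H(H^TH)^{-1}H^T$, and the rows of $H$ at the knots form an
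identity matrix. So $(H^TH)^{-1}$ is a submatrix of $\Pi$, and its determinant
lies in $\Integer[1/(6q)]$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:transfer}}
\begin{proof}
Define
\[
  c_h=\frac12+\sum_{i=1}^{h-1}\frac{i^2}{h^2}=\frac{2h^2+1}{6h},
  \qquad
  b_h=\sum_{i=1}^{h-1}\frac{i(h-i)}{h^2}=\frac{h^2-1}{6h},
\]
and put $h_0=h_{k+1}=1$. The matrix $H^TH$, indexed by $0,\dots,k$, is symmetric
and tridiagonal. Its $(i,i)$ entry is $c_{h_i}+c_{h_{i+1}}$, and its $(i-1,i)$
entry is $b_{h_i}$. Let $\mu_i$ be its leading principal minor of order $i$,
with $\mu_0=1$. Since $c_1=\frac12$ and $b_1=0$, the indices after $s$
contribute an identity block, so the determinant is $\mu_{s+1}$.

Put $\nu_0=\frac12$ and $\nu_i=c_{h_i}\mu_i-b_{h_i}^2\mu_{i-1}$. The three-term
recurrence for the minors reads $\mu_{i+1}=\nu_i+c_{h_{i+1}}\mu_i$. Hence
$\mu_{s+1}=\nu_s+\frac12\mu_s$, and for $1\le i\le s$ and $h=h_i$,
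\[
  \begin{pmatrix}\nu_i\\\mu_i\end{pmatrix}
  =\begin{pmatrix}c_h&c_h^2-b_h^2\\1&c_h\end{pmatrix}
  \begin{pmatrix}\nu_{i-1}\\\mu_{i-1}\end{pmatrix}.
\]
With $(c_2,b_2)=(\frac34,\frac14)$ and $(c_3,b_3)=(\frac{19}{18},\frac49)$,
this matrix is $b_hM_h$.
\end{proof}

\end{document}
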